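\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\arith}{\mathcal{A}}
\newcommand{\Pfin}{\mathcal{P}(\NN)/\mathrm{fin}}
\newcommand{\QI}{\mathrm{QI}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\loc}[1]{\langle #1\rangle}

\title[Symmetries of universal codes]{Symmetries of universal codes, growth rates and operator ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

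\begin{document}

\begin{abstract}
Monotone binary codes of the natural numbers with Kraft sum $1$, taken up to bounded changes in the codeword lengths, are partially ordered by asymptotic comparison. We prove in ZFC that the automorphism group of this order is infinite cyclic, generated by the renumbering $n\mapsto n+1$. A relation is first-order definable in the order exactly when it is invariant under this renumbering and definable in second-order arithmetic. We also determine the automorphisms and the definable relations of the lattice of big-$O$ classes of unbounded non-decreasing functions, and of the lattice of their growth types. It follows that for a separable infinite-dimensional Hilbert space $H$, the automorphism group of the lattice of all two-sided ideals of $B(H)$ is the square of the quasi-isometry group of the half-line.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}
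Codes of the natural numbers are commonly compared by the asymptotic lengths of their codewords. Such a comparison discards a great deal: it ignores any finite set of codewords, and any bounded change in the lengths of the others. This paper asks how much is left. If we are told only which codes are better than which, can we tell what the codes are?

Levenshtein~\cite{levenshtein} and Elias~\cite{elias} constructed the classical universal codes, and Elias arranged his in a sequence in which each code improves on the preceding one. (For recent work on optimality in Elias's average-case sense, see Yan, Han and Zheng~\cite{yhz}.) Filmus~\cite{filmus} introduced the partial order of all monotone codes with Kraft sum $1$. He proved that countably many codes always have a common improvement, and that ZFC does not decide whether there is a well-ordered cofinal set of codes. These results concern the cofinal structure of the order. We study the order as a whole.

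Two basic questions about such a structure are what its automorphisms are, and which relations it can define. For structures that ignore finite changes, the answer to the first often depends on set theory. The algebra $\Pfin$ has non-trivial automorphisms under the continuum hypothesis, by Rudin~\cite{rudin}, and consistently has none, by Shelah~\cite{shelah}. The same dichotomy holds for the Calkin algebra~\cite{pw,farah}, and De Bondt, Farah and Vignati~\cite{dfv} established it for reduced products of countable linear orders, such as $\NN^\NN$ under eventual dominance. For degree structures, the strongest expected answer to the second question is that everything expressible in second-order arithmetic is definable, as far as the automorphisms permit. This is the theme of Simpson's theorem~\cite{simpson} and of the biinterpretability conjecture of Slaman and Woodin~\cite{slaman}.

We answer both questions for codes, in ZFC. In Section~\ref{sec:main} we show that, once codes at bounded distance are identified, every automorphism of the order is a power of the shift $c(n)\mapsto c(n+1)$. So the order determines the codeword lengths of each code up to a bounded error, apart from one translation of the argument which is common to all codes. The same proof shows that the lattice of big-$O$ classes of unbounded non-decreasing functions has automorphism group $\ZZ\times\QI$, where $\QI$ is the quasi-isometry group of the half-line. In Section~\ref{sec:definability} we show that a relation on either order is first-order definable if and only if it is invariant under these automorphisms and definable in second-order arithmetic. For example, Elias's $\gamma$-code is singled out, up to a bounded error, by a formula which mentions only the relation ``better than''.

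In Section~\ref{sec:growth} we pass to growth types, for which the argument of a function may be rescaled as well as its value. Their automorphism group is $\QI\times\QI$. By Calkin's correspondence~\cite{calkin}, this is also the automorphism group of the lattice of all two-sided ideals of $B(H)$, for $H$ separable and infinite-dimensional. That lattice was studied by Blass and Weiss~\cite{bw}, Blass~\cite{blass} and Kaftal and Weiss~\cite{kw}. Some of its simplest properties are independent of ZFC, for instance whether the ideal of compact operators is the sum of two smaller ideals~\cite{blass}. Its automorphisms nevertheless admit a complete description. We know of no earlier determination of any of these groups.

Two earlier ideas play a part. Defining $\Pfin$ inside a quotient structure is what~\cite{dfv} calls recognizing coordinates. For reduced products, an additional axiom is then needed to control the action on $\Pfin$. We show that monotonicity makes the strictly increasing maps of $\NN$ definable too, and these take the place of the axiom. This last step is an analog of the theorem of Alperin, Covington and Macpherson~\cite{acm} that the symmetric group of $\NN$ modulo the finitary permutations has outer automorphism group $\ZZ$; Shelah and Truss~\cite{st} interpret second-order structures in such quotient groups. In our setting there is no composition to start from, and most of the work goes into extracting one from the order.

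\section{Definitions} \label{sec:definitions}
Throughout, $\NN=\{0,1,2,\ldots\}$, and $M$ is the set of unbounded non-decreasing functions $c\colon\NN\to\NN$. We write $c[A]$ for the image of a set $A$, and $\subseteq^*$, $=^*$ for inclusion and equality modulo finite sets. By the theorem of Kraft and McMillan, $c$ lists the codeword lengths of a uniquely-decodable binary code if and only if $\sigma(c)=\sum_n 2^{-c(n)}$ is at most $1$. We follow the terminology of~\cite{filmus}.

\begin{definition}
A function $c\in M$ is a \emph{precode} if $\sigma(c)\le1$, and a \emph{code} if $\sigma(c)=1$. We write $c\preceq d$ if $c-d$ is bounded above, $c\approx d$ if $c-d$ is bounded, and $c\prec d$ ($c$ is \emph{better} than $d$) if $c-d$ tends to $-\infty$.

Let $\bM$ be the set of $\approx$-classes of $M$, ordered by $\preceq$. The classes containing a precode form the subposet $\bP$, and those containing a code form the \emph{poset of codes} $\bC$.
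\end{definition}

We use the same letter for a function and its class. The poset $\bM$ is a distributive lattice under pointwise minimum $\wedge$ and maximum $\vee$. The map $c\mapsto 2^c$ identifies it with the lattice of big-$O$ classes of positive unbounded non-decreasing functions. A class lies in $\bP$ if and only if $\sigma(c)<\infty$, so $\bP$ is an upward closed sublattice.

\begin{definition}
The \emph{shift} is the operator $(Tc)(n)=c(n+1)$. A \emph{quasi-isometry} is a function $\phi\in M$ for which there is a $C$ such that $\phi(n+1)\le\phi(n)+C$ and $\phi(n+C)>\phi(n)$ for all $n$. The $\approx$-classes of quasi-isometries form a group $\QI$ under composition.
\end{definition}

This is the usual quasi-isometry group of the half-line. Interpolating linearly between the multiples of $C$ shows that each quasi-isometry is at bounded distance from a bi-Lipschitz homeomorphism of $[0,\infty)$.

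We also need some language from logic. \emph{Definable} means first-order definable without parameters, unless parameters are mentioned. To \emph{interpret} a structure is to name its elements by tuples, in such a way that the set of names, the relation of naming the same element, and the relations of the structure are all definable. An automorphism then acts on the interpreted structure. Let $\arith=(\NN,\mathcal P(\NN),+,\cdot,\in)$ be the standard model of second-order arithmetic. We call its sets \emph{reals}, and code functions by reals in the usual way. A relation on classes of functions is \emph{analytical} if the corresponding relation on functions is definable in $\arith$, and \emph{projective} if it is definable in $\arith$ with parameters.

\begin{definition}
Two unbounded sets $X,Y\subseteq[0,\infty)$ \emph{touch} if there are $x_j\in X$ and $y_j\in Y$ tending to infinity with $x_j-y_j$ bounded. We write $X\sqsubseteq Y$ if the points of $X$ are at uniformly bounded distance from $Y$, and $X\equiv Y$ if $X\sqsubseteq Y\sqsubseteq X$.
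\end{definition}

Note that $X\sqsubseteq Y$ if and only if every unbounded subset of $X$ touches $Y$. The next lemma turns information about sets into information about sequences.

\begin{lemma} \label{lem:thin}
Let $a_j,b_j$ be non-negative and tend to infinity. If $a_j-b_j$ is unbounded, then for some infinite $A$ the sets $\{a_j:j\in A\}$ and $\{b_j:j\in A\}$ do not touch.
\end{lemma}
\begin{proof}
Choose the $i$th element $j$ of $A$ so that $|a_j-b_j|\ge i$, and so that both $a_j$ and $b_j$ exceed all previously chosen values by at least $i$.
\end{proof}

\section{Automorphisms of the poset of codes} \label{sec:main}
This section is devoted to the following theorem.

\begin{theorem} \label{thm:main} \leavevmode
\begin{enumerate}[\rm(a)]
\item The automorphism group of $\bC$, under either $\preceq$ or $\prec$, is infinite cyclic and generated by $T$. The same holds for $(\bP,\preceq)$.
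\item The automorphisms of $\bM$ are the maps $c\mapsto\phi\circ T^kc$, where $k\in\ZZ$ and $\phi\in\QI$. They form the group $\ZZ\times\QI$.
\end{enumerate}
\end{theorem}

The proof has three steps. We first analyze a structure $\bI$ made of sets and increasing maps. We then interpret $\bI$ in $\bP$ and in $\bM$. Finally we interpret $\bP$ in $\bC$.

\subsection{Increasing maps}
A \emph{germ} is a strictly increasing map from a cofinite subset of $\NN$ to $\NN$, two such maps being identified if they eventually agree. The structure $\bI$ has two sorts, $(\Pfin,\subseteq^*)$ and the germs, together with the operation $(f,A)\mapsto f[A]$. Distinct germs send some infinite set to disjoint sets. Hence a germ is determined by its action, and composition is definable. So is $f^{-1}[B]$, which is the largest $A$ with $f[A]\subseteq^*B$.

The point of the next lemma is that the sets invariant under doubling form a copy of the full power set of $\NN$ inside $\Pfin$.

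\begin{lemma} \label{lem:frames}
There is a definable set of pairs in $\bI$, called \emph{frames}, and there are formulas which, given any frame $\tau$, interpret a copy of $\arith$ and define a map from the reals of this copy to $\Pfin$. This map has the form $X\mapsto X+k_\tau$ with $k_\tau\in\ZZ$, and some frame has $k_\tau=0$.

Consequently, every automorphism of $\bI$ acts on $\Pfin$ as a translation $A\mapsto A+k$.
\end{lemma}
\begin{proof}
The translations are the germs $f$ with $f[\NN]=^*\NN$. The translations by $\pm1$ are those which fix only the classes of $\emptyset$ and $\NN$. A frame is a pair $(t,g)$ in which $t$ is a translation by $\pm1$ and $gt=t^2g$, that is, $g(n)=2n-k$ for some $k\in\ZZ$. Translating sets and conjugating germs accordingly is an automorphism of $\bI$, so it suffices to check our formulas when $g(n)=2n$.

If a germ $\mu$ and a translation $z$ satisfy $\mu t=z\mu$, then $\mu(n)=mn+b$ and $z=t^m$ for some $m\ge1$, and every $m\ge1$ occurs. Hence $\{t^m:m\in\NN\}$ is definable from $t$. We represent the number $m$ by $t^m$, so that addition is composition. For $m\ge1$, the germ $\mu_m(n)=mn$ is the only one which satisfies $\mu t=t^m\mu$ and commutes with $g$. The identity $\mu_mt^n=t^{mn}\mu_m$ now defines multiplication.

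Let $O_i=\{(2i+1)2^j:j\in\NN\}$ and $B_X=\bigcup_{i\in X}O_i$. Call $B$ \emph{invariant} if $g^{-1}[B]=^*B$. In that case there is an $N$ such that $n\in B\Leftrightarrow2n\in B$ for all $n\ge N$. Each $O_i\setminus[0,N)$ is then contained in $B$ or disjoint from it, so $B=^*B_X$ for a unique $X\subseteq\NN$. Conversely, each $B_X$ is invariant. We represent the real $X$ by $B_X$. The minimal non-zero invariant classes are those of the $O_i$, and $O_0$ is the only one whose images under the $\mu_m$ include all of them. Membership is therefore definable: $i\in X$ if and only if $\mu_{2i+1}[O_0]\subseteq^*B_X$. The required map is
\[ B_X\mapsto(tg)^{-1}[B_X]=\{n:2n\pm1\in B_X\}, \]
whose value is $X$ or $X+1$ according to the sign of $t$.

An automorphism of $\bI$ takes a frame $\tau$ to a frame $\tau'$, and induces an isomorphism between the two copies of $\arith$. As $\arith$ is rigid, it takes $X+k_\tau$ to $X+k_{\tau'}$ for every $X$.
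\end{proof}

\subsection{Precodes}
In this subsection $\bF$ is either $\bP$ or $\bM$, and all quantifiers over functions range over $\bF$. Two constructions will recur. For $c\in M$ and $A\subseteq\NN$, let $c_A$ agree with $Tc$ on $A$ and with $c$ off $A$. It is monotone, as is every function lying pointwise between $c$ and $Tc$. For infinite $A$, let
\[ c^A(n)=c(\min\{m\in A:m\ge n\}). \]
Both functions are at least $c$, so they belong to $\bF$ when $c$ does.

We first recover the shift, using the lattice property known as complete normality.

\begin{lemma} \label{lem:shift}
The shift is definable in $\bF$.
\end{lemma}
\begin{proof}
For $u\preceq v$, we show that $v\preceq Tu$ if and only if for all $x,y$ in the interval $[u,v]$ there are $x',y'$ with
\begin{equation} \label{eq:normal}
x'\wedge y'\approx u,\qquad x\preceq x'\vee y,\qquad y\preceq y'\vee x.
\end{equation}
If $v\preceq Tu$, choose representatives of $x,y$ lying pointwise between $u$ and $Tu$. Let $x'$ equal $x$ where $x>y$ and $u$ elsewhere, and let $y'$ equal $y$ where $y>x$ and $u$ elsewhere. These functions are monotone and satisfy~\eqref{eq:normal}.

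If $v\not\preceq Tu$, assume $u\le v$ pointwise. Choose $n_1<n_2<\cdots$ so that, with $h_j=u(n_j+1)$, both $v(n_j)$ and $u(n_{j+1})$ are at least $h_j+2j$. Let $x$ and $y$ be the least monotone functions above $u$ with $x(n_j+1)\ge h_j+2j$ and $y(n_j)\ge h_j+j$ for all $j$. Then $x,y\le v$, and
\[ x(n_j)\le h_j,\qquad y(n_j)=y(n_j+1)=h_j+j,\qquad x(n_j+1)=h_j+2j. \]
The two inequalities in~\eqref{eq:normal} force $x'(n_j+1)\ge h_j+2j-O(1)$ and $y'(n_j+1)\ge y'(n_j)\ge h_j+j-O(1)$. Hence $x'\wedge y'\not\approx u$.
\end{proof}

Write $c\preceq_Ad$ if $c-d$ is bounded above on $A$, and $c\approx_Ad$ if it is bounded on $A$.

\begin{lemma} \label{lem:sets}
The poset $\bF$ interprets $(\Pfin,\subseteq^*)$ so that the relation $c\preceq_Ad$ is definable. In particular, $\prec$ and the operation $(c,A)\mapsto c^A$ are definable.
\end{lemma}
\begin{proof}
Call two pairs \emph{orthogonal}, written $(a,b)\perp(a',b')$, if $\min(b-a,b'-a')$ is bounded above. We claim that this holds if and only if for every $w$ there are $p,q$ with
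\begin{equation} \label{eq:perp}
Tw\preceq p\vee q,\qquad p\wedge b\preceq w\vee a,\qquad q\wedge b'\preceq w\vee a'.
\end{equation}
If the minimum is at most $C$, put $A=\{n:b(n)-a(n)\le C\}$, and take $p=w_A$ and $q=w_{\NN\setminus A}$. If it is not bounded above, put $e=a\wedge a'$. Choose $A=\{n_1<n_2<\cdots\}$ so that the minimum is at least $j$ at $n_j$, and $e(n_{j+1})\ge(b\vee b')(n_j)$. The function $w=e^A$ satisfies $w\le a\wedge a'$ and $Tw\ge b\vee b'$ on $A$. Thus if $Tw\preceq p\vee q$, then at each $n_j$ one of $(p\wedge b)-(w\vee a)$ and $(q\wedge b')-(w\vee a')$ is at least $j-O(1)$. So~\eqref{eq:perp} fails, and the claim is proved.

A \emph{name} is a quadruple $(a,b,a',b')$ such that $(a,b)\perp(a',b')$, and such that every pair $(d,c)$ orthogonal to both satisfies $c\preceq d$. Put $u(n)=n^2$. For a name, $\max(b-a,b'-a')$ tends to infinity, since if it were bounded above on an infinite set $B$ then $(u,u_B)$ would violate the second condition. We let the name denote the set $A=\{n:b(n)-a(n)>b'(n)-a'(n)\}$. Then $b-a$ tends to infinity along $A$ and is bounded above off $A$, so
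\[ c\preceq_Ad\quad\Longleftrightarrow\quad(d,c)\perp(a,b). \]
Every set $A$ has the name $(u,u_A,u,u_{\NN\setminus A})$. Moreover, $A\subseteq^*B$ if and only if $\preceq_B$ implies $\preceq_A$, as we see by comparing $u_{A\setminus B}$ with $u$.

Finally, $c\prec d$ if and only if there is no infinite $A$ with $d\preceq_Ac$, and $c^A$ is the largest $x$ with $x\preceq_Ac$.
\end{proof}

So far we can compare two functions at the same argument. Monotonicity lets us compare them at different arguments as well.

\begin{lemma} \label{lem:touch}
For infinite $A,B$, the relation ``$c[A]$ touches $d[B]$'' is definable in $\bF$. The interpretation of Lemma~\ref{lem:sets} extends to an interpretation of $\bI$.
\end{lemma}
\begin{proof}
We claim that $c[A]$ touches $d[B]$ if and only if there are infinite $A'\subseteq^*A$ and $B'\subseteq^*B$ such that
\[ c\approx_{A'}d^{B'}\qquad\text{or}\qquad d\approx_{B'}c^{A'}. \]
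The condition is sufficient, because $d^{B'}$ takes values in $d[B']$ and $c^{A'}$ takes values in $c[A']$. Conversely, let $n_j\in A$ and $m_j\in B$ tend to infinity with $c(n_j)-d(m_j)$ bounded. By symmetry, and after passing to a subsequence, we may assume $n_j\le m_j<n_{j+1}$. For $A'=\{n_j\}$ and $B'=\{m_j\}$ we have $d^{B'}(n_j)=d(m_j)$, as required.

Consider the pairs $(u,v)$ such that $u\prec Tu$, $v\prec Tv$, and $v[A]$ touches $u[\NN]$ for every infinite $A$. The last condition says that $v[\NN]\sqsubseteq u[\NN]$. As the increments of $u$ tend to infinity, $v\approx u\circ f$ for an eventually unique $f$. As those of $v$ do too, $f$ is a germ. We let $(u,v)$ name $f$. Every germ has a name with $u(n)=n^2$, since $f(n)\ge n-O(1)$. Finally, $f[A]\cap B$ is infinite if and only if $v[A]$ touches $u[B]$. This defines the action of germs on sets, and therefore also equality of germs.
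\end{proof}

\subsection{Kraft's equality}
Not every precode is at bounded distance from a code, so $\bC$ needs a separate argument. The relevant condition is
\begin{equation} \label{eq:kakeya}
2^{-c(n)}\le\sum_{m>n}2^{-c(m)}<\infty\qquad\text{for all large }n,
\end{equation}
which goes back to Kakeya's work on subsums~\cite{kakeya}.

\begin{lemma} \label{lem:tight}
A class belongs to $\bC$ if and only if it has a member satisfying~\eqref{eq:kakeya}. In particular, $\bC$ is closed under $\wedge$, $T$ and $T^{-1}$.
\end{lemma}
\begin{proof}
For a code $c$, the sum in~\eqref{eq:kakeya} equals $1-\sum_{m\le n}2^{-c(m)}$, which is a positive integer multiple of $2^{-c(n)}$.

Conversely, suppose that~\eqref{eq:kakeya} holds for $n\ge N$, and let $R=\sum_{n\ge N}2^{-c(n)}$. Every number in $[0,R]$ is a subsum of this series: if terms are chosen greedily, then by~\eqref{eq:kakeya} the amount still missing never exceeds the sum of the terms not yet considered. Take $r\in\ZZ$ with $R\le2^r<2R$, and $E\subseteq[N,\infty)$ with $\sum_{n\in E}2^{-c(n)}=2^r-R$. Exchanging equal terms, we may assume that $E$ meets each set $\{n\ge N:c(n)=l\}$ in an initial segment. Put
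\[ d(n)=n+1\quad(n<N),\qquad d(n)=c(n)-1_E(n)+r+N\quad(n\ge N). \]
Then $d$ is monotone on $[N,\infty)$ and $\sum_{n\ge N}2^{-d(n)}=2^{-N}$. In particular $d(N)>N$, so $d$ is a code, and $d\approx c$.

The last assertion holds because~\eqref{eq:kakeya} is preserved by minima and by shifts.
\end{proof}

\begin{lemma} \label{lem:codes}
The poset $(\bC,\preceq)$ interprets $\bP$ so that the inclusion $\bC\to\bP$ is definable. On $\bC$, each of $\preceq$ and $\prec$ is definable from the other.
\end{lemma}
\begin{proof}
We first show that for all $c,e\in\bP$ there are $y_0,y_1$ with
\begin{equation} \label{eq:split}
c=y_0\vee y_1,\qquad y_0,\ y_1,\ y_0\wedge e,\ y_1\wedge e\in\bC.
\end{equation}
Choose $n_1<n_2<\cdots$ with $c(n_k),e(n_k)\ge k+2$ and $n_{k+1}\ge n_k+2^{c(n_k)-k}$. Obtain $y_i$ from $c$ by making it equal to $c(n_k)$ on the interval $[n_k,n_k+2^{c(n_k)-k})$, for every $k\equiv i\pmod2$. This interval contributes $2^{-k}$ to $\sigma(y_i)$. Hence $y_i\in\bP$, and $c=y_0\vee y_1$. For $n_k\le n<n_{k+1}$ we have $(y_i\wedge e)(n)\ge k+2$ and $\sum_{m>n}2^{-y_i(m)}\ge2^{-k-2}$. So both $y_i$ and $y_i\wedge e$ satisfy~\eqref{eq:kakeya}, proving~\eqref{eq:split}.

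Let a pair $(d_0,d_1)\in\bC^2$ name $d_0\vee d_1$. By~\eqref{eq:split}, every element of $\bP$ has a name. To define the order on names, it is enough to define $c\preceq d_0\vee d_1$ for $c\in\bC$. This holds if and only if
\[ \forall x,y\in\bC\quad\bigl(y\preceq c,\ \ y\wedge d_0\preceq x,\ \ y\wedge d_1\preceq x\bigr)\ \Longrightarrow\ y\preceq x. \]
Necessity follows from distributivity. For sufficiency, apply~\eqref{eq:split} with $e=d_0\vee d_1$. The condition with $y=y_i$ and $x=y_i\wedge e$ gives $y_i\preceq e$ for both $i$, and so $c\preceq e$. The meets in the condition are definable in $\bC$ by Lemma~\ref{lem:tight}.

Lemma~\ref{lem:sets} now shows that $\prec$ is definable from $\preceq$. In the other direction, we claim that $c\preceq d$ if and only if every $e\in\bC$ with $e\prec c$ satisfies $e\prec d$. Necessity is clear. Suppose that $c\not\preceq d$, where $c$ is a code. We lower $c$ slowly, as in~\cite[Section~3]{filmus}. Choose $r_1<r_2<\cdots$ such that $c(r_j)>c(r_j-1)$, such that $\sum_{n\ge r_j}2^{-c(n)}\le4^{-j}$, and such that $c-d\ge j$ somewhere in $[r_j,r_{j+1})$. Let $e=c-j$ on this interval, and $e=c$ below $r_1$. Then $e$ is monotone and $\sigma(e)<\infty$. It inherits~\eqref{eq:kakeya} from $c$, because $c-e$ is non-decreasing. Thus $e\in\bC$ and $e\prec c$, while $e\not\prec d$.
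\end{proof}

The three steps can now be combined.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi$ be an automorphism of $\bF\in\{\bP,\bM\}$. By Lemmas~\ref{lem:touch} and~\ref{lem:frames}, it acts on $\Pfin$ as a translation. The automorphism $T$ acts as $A\mapsto A-1$. After composing with a power of $T$, we may therefore assume that $\Phi$ fixes every element of $\Pfin$.

Let $\phi\in M$ represent $\Phi(\id)$. For each $c\in\bF$ and each infinite $A$, the set $c[A]$ touches $\id[B]$, where $B=c[A]$. By Lemma~\ref{lem:touch}, $(\Phi c)[A]$ touches $\phi[B]=(\phi\circ c)[A]$. Lemma~\ref{lem:thin} gives
\[ \Phi c\approx\phi\circ c. \]
This holds for every representative $c$. Taking $c=\id+1$ shows that $\phi$ has bounded increments. In the same way $\Phi^{-1}c\approx\psi\circ c$ for some $\psi\in M$, and $\psi\circ\phi\approx\id$. So $\phi$ is not constant on arbitrarily long intervals, and it is a quasi-isometry.

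Conversely, $(k,\phi)$ acts on $\bM$ by the automorphism $c\mapsto\phi\circ T^kc$, and this is an action of $\ZZ\times\QI$. If $(k,\phi)$ acts trivially, then $c=\id$ gives $\phi\approx\id$, and $c(n)=n^2$ gives $k=0$. This proves (b).

Now let $\bF=\bP$. If $\id\not\preceq\phi$, choose $l_1<l_2<\cdots$ with $\phi(l_j)\le l_j-2j$, and let $c\in M$ take the value $l_j$ exactly $2^{l_j-j}$ times and no other values. Then $\sigma(c)=1$ but $\sigma(\phi\circ c)\ge\sum_j2^j=\infty$, which is impossible. Hence $\id\preceq\phi$, and likewise $\id\preceq\psi$. It follows that $\phi\preceq\psi\circ\phi\approx\id$. So $\phi\approx\id$ and $\Phi$ is the identity.

By Lemma~\ref{lem:codes}, the relations $\preceq$ and $\prec$ on $\bC$ have the same automorphisms, and each of them extends to $\bP$ and so is a power of $T$. By Lemma~\ref{lem:tight}, $T$ is an automorphism of $\bC$. No non-zero power of $T$ fixes the class of a code with unbounded increments, such as the code taking the value $j^2$ exactly $2^{j^2-j}$ times for $j\ge1$. So $T$ has infinite order.
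\end{proof}

\section{Definability of codes} \label{sec:definability}
A definable relation on codes must be analytical and invariant under the shift. We now show that there is no other restriction.

\begin{theorem} \label{thm:definability}
Let $\bL$ be one of $\bC$, $\bP$ and $\bM$.
\begin{enumerate}[\rm(a)]
\item A relation on $\bL$ is definable if and only if it is analytical and invariant under the automorphisms of $\bL$.
\item A relation on $\bL$ is definable with parameters if and only if it is projective.
\item The first-order theory of $\bL$ is recursively isomorphic to the theory of $\arith$.
\end{enumerate}
\end{theorem}

We use a standard argument from the study of biinterpretability, stated so that it also applies in Section~\ref{sec:growth}.

\begin{lemma} \label{lem:biint}
Let $\bL$ be the quotient of an analytical set of functions by an analytical preorder. Suppose that fixed formulas interpret a copy of $\arith$ in $\bL$ from every tuple $\tau$ in some definable set $D$. Suppose also that for one $\tau\in D$, the map which sends a function coded in this copy to its class in $\bL$ is definable with parameters. Then the conclusions of Theorem~\ref{thm:definability} hold for $\bL$.
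\end{lemma}
\begin{proof}
Formulas about $\bL$ translate into formulas about $\arith$, which gives necessity in (a) and (b). The given map transfers every projective relation to $\bL$, completing (b).

Let $\theta$ define that map from the parameters $(\tau,\pi)$. Call $(\tau',\pi')$ \emph{good} if $\tau'\in D$ and, with these parameters, $\theta$ defines an isomorphism onto $\bL$ from the version of $\bL$ inside the copy of $\arith$ given by $\tau'$. Goodness is definable, and $(\tau,\pi)$ is good. Since all the copies are standard, the isomorphisms given by good tuples differ by automorphisms of $\bL$. So an invariant analytical relation is the image of its coded version under any one of them. Quantifying over good tuples defines it, which proves (a).

Quantifying over $D$ translates sentences about $\arith$ into sentences about $\bL$. Both translations can be made injective by padding, so (c) follows from Myhill's isomorphism theorem.
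\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:definability}]
For $\bP$ and $\bM$, let $D$ be the set of names of frames, and choose a frame with $k_\tau=0$. It defines the map sending a coded set to its class modulo finite sets. By Lemma~\ref{lem:thin}, the class of a coded function $c$ is the unique $x$ such that $x[A]$ touches $\id[c[A]]$ for all infinite $A$. Here $c[A]$ is computed in the copy of $\arith$. By Lemma~\ref{lem:touch}, this condition is definable from $\tau$ and $\id$, so Lemma~\ref{lem:biint} applies. For $\bC$, compose with the interpretation of Lemma~\ref{lem:codes}.
\end{proof}

The translations above are correct provably in ZFC. Translating ``every real is constructible'' therefore gives a first-order sentence about the relation ``better than'' which is independent of ZFC, if ZFC is consistent.

\subsection{Elias's codes}
In the notation of~\cite{filmus}, Elias's sequence begins with $\alpha(n)=n+1$ and continues by the operation
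\[ S(c)(n)=\lfloor\log_2(n+1)\rfloor+c(\lfloor\log_2(n+1)\rfloor). \]
It contains the $\gamma$-code and the $\delta$-code. The $\omega$-code has lengths $\ell(n+1)$, where $\ell(1)=1$ and $\ell(m)=\lfloor\log_2m\rfloor+1+\ell(\lfloor\log_2m\rfloor)$ for $m\ge2$. The order treats the two constructions differently.

\begin{corollary}
Let $c$ be a computable code. If $c(n+1)-c(n)$ is bounded, then the class of $c$ is definable in $\bC$. Otherwise it is not definable, and every analytical relation on $\bC$ is definable with $c$ as the only parameter. The first case holds for all the codes $S^r(\alpha)$, and the second for the $\omega$-code.
\end{corollary}
\begin{proof}
The class of $c$ is analytical, and it is fixed by $T$ exactly when the increments are bounded. If they are not, the classes $T^kc$ are distinct. Given an analytical relation $R$, the relation $\{(T^kc,T^k\bar x):k\in\ZZ,\ \bar x\in R\}$ is invariant and analytical, and its section at $c$ is $R$. Now apply Theorem~\ref{thm:definability}(a).

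The operation $S$ raises a bound on the increments by at most $1$. For the $\omega$-code, $\ell(2^m)-\ell(2^m-1)=1+\ell(m)-\ell(m-1)$ when $m\ge2$, so the increments are unbounded.
\end{proof}

\section{Growth types and operator ideals} \label{sec:growth}
We turn to a coarser comparison, under which the argument of a function is known only approximately.

\begin{definition}
For $c,d\in M$, write $c\trianglelefteq d$ if there is a $C$ such that $c(n)\le d(n+C)+C$ for all $n$. The quotient of $M$ by this preorder is the \emph{lattice of growth types} $\bG$.
\end{definition}

The substitution $c(k)=\lfloor\log_2f(2^k)\rfloor$ identifies this with the familiar order $f(n)\le Cg(Cn)$ on unbounded non-decreasing functions $f,g\ge1$.

\begin{theorem} \label{thm:growth}
The automorphisms of $\bG$ are the maps $c\mapsto\psi\circ c\circ\phi^{-1}$ with $\phi,\psi\in\QI$, and they form the group $\QI\times\QI$. The conclusions of Theorem~\ref{thm:definability} hold for $\bG$.
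\end{theorem}

The shift acts trivially on $\bG$, so the earlier definition of sets is unavailable. Instead we recover sequences of points in the plane, and then the vertical and horizontal directions. This is a coarse analog of recovering the light rays of the Minkowski plane from its causal order (compare Zeeman~\cite{zeeman}).

We give a point $(x,y)$ the additional coordinates $t=x+y$ and $z=y-x$. A \emph{curve} is the graph $z=a(t)$ of a $1$-Lipschitz function on $[0,\infty)$ with $t-|a(t)|\to\infty$. Along a curve, $x$ and $y$ are non-decreasing and unbounded. We use the metric $|\Delta x|+|\Delta y|$, which on a curve equals $|\Delta t|$. The staircase graph of each $c\in M$ is a curve, and every curve is at bounded distance from such a staircase. Translation by $(-C,C)$ fixes $t$ and adds $2C$ to $z$. Hence $\bG$ is the lattice of curves modulo $\approx$, ordered by $\preceq$, where from now on $\preceq$, $\approx$, $\prec$, $\wedge$ and $\vee$ refer to functions of $t$.

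\subsection{Points}
A sequence of points $P=(x_j,y_j)_j$ is \emph{sparse} if both $x_{j+1}-x_j$ and $y_{j+1}-y_j$ tend to infinity. We disregard finitely many terms, so that $P$ lies on a curve. Its sets of coordinates are $X(P)$ and $Y(P)$, and its subsequence indexed by $A$ is $P|A$.

For curves $a\preceq b$, the \emph{locus} $K(a,b)$ is the set of sparse sequences which stay at bounded distance from both $a$ and $b$. Put $K(a)=K(a,a)$. Given representatives of the two curves of a locus $K$, let $\rho_K(p)$ be the sum of the distances from a point $p$ to them. Every unbounded set on which $\rho_K$ is bounded contains a member of $K$. We say that $K'$ and $K''$ \emph{cover} $K$ if each member of $K$ has a subsequence in $K'\cup K''$. Equivalently, $\min(\rho_{K'},\rho_{K''})$ is bounded wherever $\rho_K$ is bounded. In particular, for $K'=K''$ covering means $K\subseteq K'$.

For an unbounded subset $Z$ of a curve, define, in the coordinates $(t,z)$,
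\[ L_Z(t)=\sup_{(s,z)\in Z}(z-|t-s|),\qquad U_Z(t)=\inf_{(s,z)\in Z}(z+|t-s|). \]
These are curves through $Z$. They are the least and the greatest elements of $\bG$ from which $Z$ stays at bounded distance. Suppose that two consecutive points of $Z$, with $t$-coordinates $s<s'$, are opposite corners of a rectangle of width $w$ and height $h$. Between them, $L_Z$ follows the bottom and right sides of the rectangle, $U_Z$ follows the left and top sides, and
\begin{equation} \label{eq:box}
U_Z(t)-L_Z(t)=2\min(t-s,\,s'-t,\,w,\,h).
\end{equation}
Suppose now that $Z$ is obtained from a curve by deleting successive open arcs whose widths and heights tend to infinity. By~\eqref{eq:box}, the locus $\loc Z=K(L_Z,U_Z)$ consists of the sparse sequences at bounded distance from $Z$. This applies when $Z$ is a sparse sequence $P$. The members of $\loc P$ are then the bounded perturbations of subsequences of $P$.

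\begin{lemma} \label{lem:loci}
Emptiness, intersection, covering and inclusion of loci are definable in $\bG$.
\end{lemma}
\begin{proof}
The locus $K(a,b)$ is empty exactly when $a\prec b$. Assume $a\le b$ and $a\not\approx b$. We claim that $a\prec b$ if and only if, whenever $p\wedge q\approx a$ and $p\vee q\approx b$, one of $p,q$ is equivalent to $a$. If $a\prec b$ then $|p-q|\to\infty$, so by continuity one of $p,q$ is eventually the smaller. If $a\not\prec b$, replace $b$ by $a\vee(b-C)$ for a suitable $C$, so that $b=a$ at points $t_j\to\infty$. Thin these points until the maximum of $b-a$ on $[t_j,t_{j+1}]$ tends to infinity. Let $p$ follow $b$ on the even intervals and $a$ elsewhere, and let $q$ do the same with the odd intervals. Then neither is equivalent to $a$, proving the claim.

Next, $K(a,b)\cap K(a',b')=K(a\wedge a',b\vee b')$. Finally, $K'$ and $K''$ cover $K$ if and only if every locus meeting $K$ meets $K\cap K'$ or $K\cap K''$; for sufficiency, consider $\loc P$ with $P\in K$. Inclusion is a special case.
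\end{proof}

\begin{lemma} \label{lem:points}
A non-empty locus $K$ has the form $\loc P$, with $P$ sparse, if and only if:
\begin{enumerate}[\rm(i)]
\item among the $c\in\bG$ with $K\subseteq K(c)$ there is a least one $L$ and a greatest one $U$; and
\item whenever $K',K''$ cover $K$, so do some disjoint loci $J'\subseteq K'$ and $J''\subseteq K''$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $K=\loc P$, the curves $L_P,U_P$ give (i). For (ii), split $P$ into two parts according to whether $\rho_{K'}\le\rho_{K''}$, and take their loci (the empty locus for a finite part).

Conversely, let $K=K(a,b)$ satisfy (i) and (ii), with $a\le b$. Let $Z_C$ be the part of $a$ on which $b-a\le C$. We consider only integers $C$ large enough that $Z_C$ is unbounded. Note that $K\subseteq K(c)$ if and only if each $Z_C$ stays at bounded distance from $c$.

\emph{Claim 1. For each $C$ there is an $E$ such that, for every $E'$, the pairs of points of $Z_C$ at a distance in $(E,E']$ form a bounded set.}

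Suppose not. Then we can choose pairs $p_j,q_j\in Z_C$, with $t$-coordinates $t_j-r_j$ and $t_j+r_j$, such that for every $E$ there is an infinite set of indices on which $r_j$ is bounded and greater than $E$. We choose them so far apart that the points of $a$ over the $t_j$ form a sparse sequence and $t_{j+1}-t_j\ge2(r_j+r_{j+1})$. Let $W'$ and $W''$ be the parts of $a$ over the even and the odd intervals $[t_j,t_{j+1}]$. The loci $\loc{W'},\loc{W''}$ cover $K$; let $J',J''$ be given by (ii).

There is a $D$ such that every point of $Z_C$ has $\rho_{J'}\le D$ or $\rho_{J''}\le D$. Since $J'\subseteq\loc{W'}$ and $J''\subseteq\loc{W''}$, there is an $E$ such that points of the first kind are within $E$ of $W'$, and points of the second kind are within $E$ of $W''$. One of $p_j,q_j$ is at distance $r_j$ from $W'$, and the other is at distance $r_j$ from $W''$. So when $r_j>E$, the pair has a point of each kind. On an infinite set of such indices with $r_j$ bounded, both $\rho_{J'}(p_j)$ and $\rho_{J''}(p_j)$ are bounded. This contradicts $J'\cap J''=\emptyset$.

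\emph{Claim 2. For large $C$ we have $U_{Z_C}\approx U$ and $L_{Z_C}\approx L$.}

Write $U_C=U_{Z_C}$. These curves decrease pointwise with $C$, and $U\preceq U_C$. Suppose that none is equivalent to $U$, and choose $t_C$ with $U_C(t_C)\ge U(t_C)+C$. Choose $r_C\ge0$ so that $U_C(t_i)+r_C\ge U(t_i)+i$ for all $i\le C$. The same inequality holds for $i>C$, since then $U_C\ge U_i$. Put $V=\inf_C(U_C+r_C)$. As $a\le V\le U_C+r_C$ for all $C$, this is a curve with $K\subseteq K(V)$. But $V(t_i)\ge U(t_i)+i$ for all $i$, contradicting (i). The argument for $L$ is symmetric.

Fix $C$ as in Claim 2 and $E$ as in Claim 1. Let $P$ be a maximal subset of $Z_C$ with mutual distances at least $E+1$, listed in order. The distances between its consecutive points tend to infinity, and $L_P\approx L$ and $U_P\approx U$. We have $K\subseteq K(L,U)$ by (i), and the reverse inclusion holds because $L\preceq a\le b\preceq U$. Thus $K=K(L_P,U_P)$. If $P$ were not sparse, then by~\eqref{eq:box} the difference $U_P-L_P$, and hence $b-a$, would have a uniform bound on arbitrarily long intervals. This contradicts Claim 1 for a larger value of $C$.
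\end{proof}

We may now quantify in $\bG$ over sparse sequences, where $P$ stands for $\loc P$, and over their subsequences, which correspond to the loci $\loc Q\subseteq\loc P$. The curves $L_P,U_P$ and the relation $P\in K(c)$ are definable.

\subsection{Directions}
A pair $(P,Q)$ of sparse sequences is \emph{vertical} if $X(P)$ touches $X(Q)$, and \emph{horizontal} if $Y(P)$ touches $Y(Q)$. It is \emph{aligned} if it is vertical or horizontal, and \emph{disjoint} if $\loc P\cap\loc Q=\emptyset$. A \emph{subpair} is obtained by passing to subsequences of $P$ and $Q$.

\begin{lemma} \label{lem:directions}
Being vertical and being horizontal are definable in $\bG$. Hence so are the relations $X(P)\sqsubseteq X(Q)$ and $Y(P)\sqsubseteq Y(Q)$.
\end{lemma}
\begin{proof}
First, $(P,Q)$ is aligned if and only if some subpair $(P',Q')$ has $Q'\in K(U_{P'})$ or $Q'\in K(L_{P'})$. Indeed, every sufficiently distant point of these two staircases shares a coordinate with a point of $P'$. Conversely, suppose that the pair is vertical. Choose couples $p_j\in P$, $q_j\in Q$ whose $x$-coordinates differ by a bounded amount, each couple lying above and to the right of the preceding one. We may assume that $q_j$ is always at least as high as $p_j$, or always lower. With $P'=(p_j)$, the points $q_j$ stay near the vertical segments of $U_{P'}$ in the first case, and of $L_{P'}$ in the second. Horizontal pairs are handled in the same way.

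Call two aligned pairs \emph{parallel} if there is no sparse $R$ each of whose subsequences is aligned with all four sequences. A vertical pair is not parallel to a horizontal one: choose the $x$-coordinates of $R$ where the first pair touches, and its $y$-coordinates where the second does. So of two parallel pairs, either both are vertical and neither is horizontal, or the reverse holds.

On the other hand, any two disjoint vertical pairs $(P,Q)$ and $(P',Q')$ have parallel subpairs. To see this, choose couples as above from the two pairs alternately, each much farther out than the last. By disjointness, the difference of the $y$-coordinates within a couple tends to infinity. We may thus arrange that $X(P)\equiv X(Q)$ and $X(P')\equiv X(Q')$, that $X(P)$ does not touch $X(P')$, and that neither pair is horizontal. Suppose that every subsequence of $R$ is aligned with all four sequences. Then $X(R)\sqsubseteq X(P)$. Otherwise $R$ has a subsequence $R'$ such that $X(R')$ does not touch $X(P)$, and then $Y(R')\sqsubseteq Y(P)$ and $Y(R')\sqsubseteq Y(Q)$, which makes $(P,Q)$ horizontal. Likewise $X(R)\sqsubseteq X(P')$, a contradiction. The same argument applies to horizontal pairs.

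Now let $\pi$ be any disjoint pair which is parallel to some pair. The condition ``$(P,Q)$ is not disjoint, or $(P,Q)$ and $\pi$ have parallel subpairs'' defines the vertical pairs if $\pi$ is vertical, and the horizontal pairs otherwise. Both cases occur. It remains to tell the two relations apart by a first-order property.

There exist $P,Q$ such that
\[ X(Q)\equiv X(P),\qquad Y(Q)\sqsubseteq Y(P),\qquad Y(Q)\not\equiv Y(P),\qquad U_P\preceq U_Q, \]
for example $P=(j^2,j^2)_j$ and $Q=(j^2,4j^2)_j$. With $X$ and $Y$ interchanged there are none. For if $P=(x_j,y_j)_j$, the first three conditions would then make $Q$ a bounded perturbation of $(x_{f(j)},y_j)_j$, where $f$ is a germ with coinfinite range. Eventually $f(j)\ge j+2$, so these points lie both below and to the right of $(x_{j+1},y_{j+1})$ by amounts tending to infinity. They are therefore unboundedly far below $U_P$, and $U_P\not\preceq U_Q$.

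Here, and in the last assertion of the lemma, we use that $X(P)\sqsubseteq X(Q)$ if and only if every subsequence of $P$ forms a vertical pair with $Q$, and similarly for $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Every sparse $P=(x_j,y_j)_j$ gives an interpretation of $\bI$, by formulas independent of $P$. An infinite set $A$ is named by $\loc{P|A}$, and the finite sets by the empty locus. The sparse sequences $Q$ with $X(Q)\equiv X(P)$ and $Y(Q)\sqsubseteq Y(P)$ are the bounded perturbations of the sequences $(x_j,y_{f(j)})_j$ with $f$ a germ, and we let such a $Q$ name $f$. For infinite $A,B$, we have $f[A]=^*B$ if and only if some subsequence $Q'$ of $Q$ has $X(Q')\equiv X(P|A)$ and $Y(Q')\equiv Y(P|B)$.

Let $\Phi$ be an automorphism of $\bG$. By Lemma~\ref{lem:points} it takes $\loc P$ to $\loc{P^*}$ for some sparse $P^*$, and so induces an automorphism of $\bI$. By Lemma~\ref{lem:frames}, we can translate the indices of $P^*$ so that
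\begin{equation} \label{eq:star}
\Phi\loc{P|A}=\loc{P^*|A}\qquad\text{for all infinite }A.
\end{equation}
We index $P^*$ in this way for every sparse $P$.

Next we show that a single map of the plane induces all the correspondences $P\mapsto P^*$. For this we use the parabola $e$ given by $y=x^2$, which matches all the integers on the $x$-axis with the squares on the $y$-axis. Fix $P=(n^2,n^2)_n$, and write $P^*=(u_n,v_n)_n$. Choose $\phi\in M$ so that the points $(\phi(n),v_n)$ stay at bounded distance from the curve $\Phi e$. We claim that if $R=(x_j,y_j)_j$ is sparse with integer coordinates, and $R^*=(x_j^*,y_j^*)_j$, then
\begin{equation} \label{eq:phi}
x_j^*=\phi(x_j)+O(1).
\end{equation}
Suppose not. By Lemma~\ref{lem:thin} and~\eqref{eq:star}, we can pass to a subsequence for which $X(R^*)$ does not touch $\phi[A]$, where $A=X(R)$, and for which $(\phi(n),v_n)_{n\in A}$ is sparse. The latter sequence belongs to $K(\Phi e)$ and has the same $y$-coordinates as $P^*|A$. Its locus is therefore $\Phi\loc Q$ for a sparse $Q\in K(e)$ with $Y(Q)\equiv\{n^2:n\in A\}$. It follows that $X(Q)\equiv A=X(R)$. By Lemma~\ref{lem:directions}, $\phi[A]\equiv X(Q^*)\equiv X(R^*)$, a contradiction. This proves~\eqref{eq:phi}. The parabola $x=y^2$ similarly gives $\psi\in M$ with $y_j^*=\psi(y_j)+O(1)$.

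For integers $m_j,n_j\to\infty$, the sequence $m_j-n_j$ is bounded if and only if $\phi(m_j)-\phi(n_j)$ is. Otherwise, by Lemma~\ref{lem:thin} and~\eqref{eq:phi}, some sparse subsequences of $(m_j,m_j)_j$ and $(n_j,n_j)_j$ would form a vertical pair with a non-vertical image, or the reverse. Hence $\phi$ has bounded increments and is not constant on arbitrarily long intervals, so it is a quasi-isometry. So is $\psi$.

Conversely, represent any $\phi,\psi\in\QI$ by bi-Lipschitz homeomorphisms of the half-line. The map $(x,y)\mapsto(\phi(x),\psi(y))$ permutes the curves starting at the origin, and it and its inverse preserve their pointwise order and bounded distance. It therefore induces an automorphism of $\bG$, which on $M$ is $c\mapsto\psi\circ c\circ\phi^{-1}$. For the pair found above, this automorphism agrees with $\Phi$ on every $\loc R$. As the class of a curve $a$ is determined by $K(a)$, it equals $\Phi$. By Lemma~\ref{lem:thin}, a pair other than $(\id,\id)$ moves some $\loc R$. So the group is $\QI\times\QI$.

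For definability we apply Lemma~\ref{lem:biint}, letting $D$ consist of the sparse sequences together with a frame in the associated copy of $\bI$. Take $P=(n^2,n^2)_n$, a frame with $k_\tau=0$, and the two parabolas as parameters. Let $A$ be a coded infinite set whose gaps tend to infinity. Then $X(Q)\equiv A$ if and only if some sparse $Q'\in K(e)$ has $Y(Q')\equiv Y(P|A)$ and $X(Q')\equiv X(Q)$. The relation $Y(Q)\equiv A$ is definable in the same way.

Given a coded sparse $R=(x_j,y_j)_j$ with integer coordinates, the conditions $X(Q)\equiv X(R)$ and $Y(Q)\equiv Y(R)$ say that $Q$ is a bounded perturbation of $(x_j,y_{j+k})_j$ for some $k\in\ZZ$. We force $k=0$ by requiring that for every infinite $B$, some subsequence $Q'$ of $Q$ has $X(Q')\equiv X(R|B)$ and $Y(Q')\equiv Y(R|B)$. This defines the map $R\mapsto\loc R$. Finally, the class of a coded $c\in M$ is the unique $a\in\bG$ such that, for all coded $R$, we have $\loc R\subseteq K(a)$ exactly when $R$ stays at bounded distance from the staircase of $c$.
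\end{proof}

\subsection{Operator ideals}
Let $H$ be a separable infinite-dimensional complex Hilbert space. By an ideal we mean a two-sided ideal of $B(H)$, not necessarily closed. We use the following classical facts (see~\cite{calkin,kw}). Every ideal other than $0$ and $B(H)$ consists of compact operators and contains the principal ideal $F$ of finite rank operators. Finitely generated ideals are principal. If $V,W$ are compact of infinite rank, with singular values $s_1\ge s_2\ge\cdots$, then $V$ lies in the ideal $(W)$ generated by $W$ if and only if there are $C,m$ such that $s_n(V)\le Cs_{\lceil n/m\rceil}(W)$ for all $n$.

\begin{theorem} \label{thm:ideals}
The automorphism group of the lattice of all ideals of $B(H)$ is $\QI\times\QI$.
\end{theorem}
\begin{proof}
The principal ideals are the compact elements of this complete lattice, so every automorphism permutes them. An arbitrary ideal corresponds to a non-empty, directed, downward closed set of principal ideals. So every automorphism of the poset of principal ideals extends uniquely to the whole lattice.

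For compact $V$ of infinite rank, put $c_V(k)=\lfloor\log_2(s_1(V)/s_{2^k}(V))\rfloor$. Then $c_V\in M$, every growth type arises in this way, and $(V)\subseteq(W)$ if and only if $c_W\trianglelefteq c_V$. The poset of principal ideals is therefore the reverse of $\bG$, with $0<F$ added at the bottom and $B(H)$ at the top. Every automorphism fixes these three elements, and Theorem~\ref{thm:growth} completes the proof.
\end{proof}

\section{Discussion} \label{sec:discussion}
\textbf{The role of monotonicity.} If codeword lengths are not required to be non-decreasing, then every permutation of $\NN$ induces an automorphism, and Theorem~\ref{thm:main} fails. The essential use of monotonicity is in Lemma~\ref{lem:touch}: a bound on one codeword is also a bound on all earlier codewords, so lengths can be carried from one argument to another. This is why the automorphisms can be determined in ZFC, although the existence of a scale in the same poset cannot~\cite{filmus}.

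\textbf{Effective codes.} The computable codes form a countable subposet of $\bC$. Our arguments quantify over arbitrary sets and do not apply to it as they stand. We do not know whether all of its automorphisms are powers of the shift.

\textbf{Definability among all ideals.} Theorem~\ref{thm:growth} describes the definable relations on principal ideals of $B(H)$. We do not know whether being principal is first-order definable in the lattice of all ideals, and we have not determined the theory of that lattice.

\end{document}
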